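# The Emergence of Elites from Structural Opportunism in Evolving Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** People often find new contacts through the contacts they already have. Alaa, Ahuja and van der Schaar call this *structural opportunism*, and their model of social capital shows how it gives popular agents a cumulative advantage. This paper shows that the advantage can create an *elite*: a set of agents that does not grow with the society and yet attracts a positive share of its links. We study tolerant and intolerant societies in which each agent forms $L$ links. First, in the original model with fully opportunistic agents and any fixed $L>70$, there is almost surely a finite set of agents whose followers have positive lower logarithmic density. The popularity of some agent is therefore not sublinear in time. Second, for partially opportunistic agents who search one at a time, we find the exact condition for the oldest agents to form an elite. This result holds as $L\to\infty$, for societies of up to $\exp(L^\alpha)$ agents, where $\alpha>0$ is a constant. In a tolerant society with population shares $p_k$ and opportunism levels $\gamma_k$, the condition is $\sum_kp_k\gamma_k/(1-\gamma_k)>1$. When it holds, the oldest $O(L^2)$ agents receive a constant share of every later agent's links, and the popularity of each later agent grows linearly. From time $L^3$ on, the diameter is then at most eight and the oldest $O(L^2)$ agents hold a constant share of all betweenness centrality.

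## 1 Introduction

Social capital is unequally distributed, and part of the inequality comes from the way people meet. An agent who looks for contacts among the contacts of its contacts tends to find those who are already well connected. A basic question is how far this goes. The share of attention held by any fixed group might be diluted as the society grows. Alternatively, a small group might keep its share however many agents arrive.

Alaa, Ahuja and van der Schaar [1] gave a model in which this question can be posed. They measure *popularity capital* by indegree and *bridging capital* by betweenness centrality. For fully opportunistic agents they derive sublinear lower bounds on popularity, of order $t^{1/L}$ in a tolerant society, and they interpret the growth as sublinear. They do not analyze popularity under partial opportunism, and they study bridging capital by simulation.

We show that dilution can fail in this model. Nobody has superior quality, and nobody observes anyone's popularity. Meetings with followees of followees are enough to create an elite.

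### 1.1 A recursive view of structural opportunism

The relevant feature of [1] is that an agent's choice set is updated after every link. A followee found by referral supplies further referrals, so a search can travel several steps away from the stranger with whom it began. The resulting links are shortcuts toward older agents. Later searches chain these shortcuts into longer ones.

If searches are shallow, the arrival of new agents outpaces this process. If they are deep, links are carried back to the beginning of the network. The difficulty is that an agent recommended by many followees appears only once in the choice set. Choice sets therefore saturate, and the rate at which links are copied depends on the whole history of the network. Our proofs control this rate without computing it.

### 1.2 Preview of the results

**1- A finite elite in fully opportunistic societies.** Section 3 treats the original model, with $L>70$ fixed and time tending to infinity. Almost surely, the followers of some finite set have lower logarithmic density at least $(1-\sqrt{70/L})/(4\log L)$.

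**2- The threshold for an elite.** Section 4 treats partially opportunistic agents who search one at a time, with $L\to\infty$ and at most $\exp(L^\alpha)$ agents. A single index $\Gamma$ decides whether the oldest agents keep a positive share of the links. If $\Gamma>1$, the oldest $O(L^2)$ agents do so, and every later agent also has linearly growing popularity. In intolerant societies, minorities cross the threshold before majorities.

**3- Bridging capital.** Section 5 shows that, in the same setting with $\Gamma>1$, the diameter stays bounded and the elite holds a constant share of the bridging capital.

### 1.3 Related works

In the friends-of-friends models of Jackson and Rogers [2] and Bramoullé et al. [3], a newcomer searches only the neighborhoods of the strangers it has met. Their mean-field analyses give sublinear popularity. Vázquez [4] introduced a recursive search with unbounded outdegree and observed a transition in simulations. Condensation of links is also known to arise from differences in fitness [5] and from superlinear attachment rules [6].

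The closest rigorous results concern models in which a newcomer walks a random number of steps from a uniform vertex and links to the endpoint [7], [8], [9]; see also [10]. For trees, Banerjee, Bhamidi and Huang [9] prove that the root has linear degree exactly when the mean walk length exceeds one. In that phase every other fixed vertex remains sublinear. Our condition $\Gamma>1$ has the same form as theirs. Here, however, the depth of a search is endogenous and changes as choice sets saturate. The resulting phase is also different, since linear growth extends to all later agents. Vertices of linear degree also occur in random friend trees [11], where links can be traversed in both directions.

For linear preferential attachment with fixed outdegree, typical distances diverge; see [12] and its references. We know of no earlier proof of linear popularity, or of bounded distances, for the meeting process of [1].

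Our potential functions are weighted path counts in the manner of Katz [13]. We also use the classical coding of plane trees by lattice paths, and Lagrange inversion [14].

## 2 Model

### 2.1 Network model and the birth process

One agent is born at each date, and agents are named by their birth dates. Their types $\theta_u$ are independent and take finitely many values, with $\mathbb P(\theta_u=k)=p_k>0$. If $u$ links to $v$, then $v$ is a *followee* of $u$ and $u$ is a *follower* of $v$. We write $N(S)$ for the set of all followees of members of $S$, and $[s]=\{1,\dots,\lfloor s\rfloor\}$. The popularity $\deg_i^-(t)$ is the number of followers of $i$ at date $t$.

### 2.2 The meeting and linking processes

Consider an agent of type $k$ whose current followees form the set $S$. Its *choice set* is $K(S)=N(S)\setminus S$, with the agent itself excluded. If this set is nonempty, then with probability $\gamma_k$ the agent meets a uniform member of it. Otherwise it meets a uniformly chosen other agent whom it does not yet follow. We call the latter a *chance meeting*.

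In [1], linking decisions are derived from a utility function. We use the two extreme cases in which [1] studies popularity. In a *tolerant* society every agent is acceptable as a followee. In an *intolerant* society only agents of one's own type are acceptable. An agent links to each acceptable agent it meets, and stops when it has $L$ followees.

### 2.3 Timing

Under *concurrent timing*, which is that of [1], the network starts empty. At each date, every agent who is still searching has one meeting, based on the links present at the previous date.

Under *sequential timing*, as in [2], each agent completes its search before the next is born. The process starts from any network of at most $L^{3/2}$ agents in which each agent follows $L$ acceptable others.

For a given search, $S_j$ denotes the set of the first $j$ followees. We put $K_j=K(S_j)$ and $Z_j=|K_j|$.

## 3 Popularity capital in fully opportunistic societies

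**Theorem 1** *(Emergence of a finite elite).* Consider a tolerant society with concurrent timing, $\gamma_k=1$ for all $k$, and fixed $L>70$. Almost surely there is a finite set $\mathcal C$ of agents such that
$$
\liminf_{N\to\infty}\frac1{\log N}\sum_{m\le N}\frac{\mathbf 1\{m\text{ follows a member of }\mathcal C\}}{m}\ \ge\ \frac{1-\sqrt{70/L}}{4\log L}.
$$
In particular, almost surely some agent $i$ has $\limsup_{t\to\infty}\deg_i^-(t)/t>0$. In an intolerant society the same holds within each group, with agents numbered by their order of birth in the group.

*Proof.* See Appendix A. ∎

For example, when $L=150$ the lower bound exceeds $1.5\%$. The lower bounds on popularity in [1] are consistent with Theorem 1, but they do not give the true order of growth.

The reason is geometric. Apart from a finite set of early agents, the network has no directed cycles. In an acyclic network a choice set must keep expanding, so any given link is unlikely to be copied. Links to recent agents then reproduce too slowly to supply each newcomer with $L$ followees, and searches are driven back to the early agents.

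## 4 Popularity capital and the threshold for an elite

We now use sequential timing, fix $p_k$ and $\gamma_k\in(0,1)$, and let $L\to\infty$. "With high probability" means with probability tending to one in this limit.

### 4.1 Tolerant societies

Define the *referral index*
$$
\Gamma=\sum_kp_k\frac{\gamma_k}{1-\gamma_k}.
$$
Informally, $\Gamma$ is the mean number of referrals leading from a chance meeting to a typical followee when choice sets do not saturate.

**Theorem 2** *(The threshold for an elite).* Consider a tolerant society with sequential timing and all $\gamma_k\in(0,1)$. There is $\alpha>0$ such that the following hold with $n=\lfloor\exp(L^\alpha)\rfloor$. No constant below depends on $L$.

1. If $\Gamma>1$, there are $M,c,C>0$ such that, with high probability, every agent $u$ with $ML^2<u\le n$ directs at least $cL$ links to the oldest $ML^2$ agents, and
$$
\frac cL\Big(\frac{L^2}{i}\Big)^{C}\le\frac{\deg_i^-(t)}t\le\frac{CL}i\qquad\text{for all }i>ML^2\text{ and }2i\le t\le n.
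$$
2. If $\Gamma\le1$, then for every $\eta>0$ there is $R$ such that, with high probability, every agent $u$ with $R^2L^2\le u\le n$ directs at most $\eta L$ links to the oldest $u/R$ agents.

*Proof.* See Appendices B–E. ∎

With a common level of opportunism, the threshold is $\gamma=1/2$. The theorem covers sparse networks, since $L$ may be a power of $\log n$. The elite then has polylogarithmic size. No oldest cohort of size $o(L^2)$ could take its place, by Lemma 2(b) below.

The bounds on $\deg_i^-(t)/t$ do not depend on $t$. Thus the fraction of society that follows a given later agent is not diluted either.

A small group can decide the outcome for everyone. If two percent of the population has $\gamma_k=0.99$, then $\Gamma>1$ whatever the opportunism of the others.

### 4.2 Intolerant societies

**Corollary 1** *(Minorities form elites first).* Consider an intolerant society with sequential timing and all $\gamma_k\in(0,1)$. Number the agents of group $k$ by their order of birth in the group. Then Theorem 2, and Theorem 3 below, hold within that group with $\Gamma$ replaced by
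$$
\Gamma_k=\frac{\gamma_k}{(1-\gamma_k)p_k}.
$$

*Proof.* See Appendix E. ∎

The threshold is $\gamma_k=p_k/(1+p_k)$. It equals $1/11$ for a group with a tenth of the population, and $9/19$ for a group with nine tenths. Chance meetings seldom yield a link for a minority agent, so more of its links come from referrals. This effect of the type distribution is absent at $\gamma_k\in\{0,1\}$, the cases analyzed in [1].

## 5 Bridging capital of the elite

The betweenness of an agent [15] is the sum, over pairs of other agents, of the fraction of their shortest paths that pass through it. Link directions are ignored here and in the definition of the diameter.

**Theorem 3** *(The elite bridges the society).* In the setting of part 1 of Theorem 2, there is $c'>0$ such that, with high probability, the following hold at all dates $L^3\le t\le n$. The diameter is at most $8$, and the oldest $2ML^2$ agents hold at least a fraction $c'$ of the total betweenness.

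*Proof.* See Appendix F. ∎

Above the threshold, popularity capital and bridging capital therefore concentrate in the same early generation.

## 6 Conclusions

Structural opportunism alone can create an elite. We proved this in the original model for full opportunism and every fixed $L>70$. For partial opportunism we found the exact threshold under sequential timing, for large $L$ and up to $\exp(L^\alpha)$ agents.

Several questions remain open. Theorem 1 bounds a logarithmic average and does not show that the elite's share converges. We do not claim that $70$ is optimal. We have not proved Theorem 2 for fixed $L$ and infinite time, and we have not treated intermediate homophily.

## Appendix A: Proof of Theorem 1

The *members* are all agents in the tolerant case, and the agents of the chosen group in the intolerant case. We condition on the sequence of types. Constants in this appendix may depend on that sequence and on $L$.

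The *descendants* of an agent are the agents reachable from it along links, including itself. An agent is *settled* once all its descendants have finished searching.

**Step 1: concurrent searches rarely interact.** At large dates, each meeting of a member yields a link with probability bounded below. By Borel–Cantelli, every member finishes, and every sufficiently late member $x$ finishes by date $x+\log^2x$.

Call a link made in a chance meeting a *chance link*. By induction on time, the endpoints of every link are joined by a directed path of chance links. A member $x$ makes at most $L$ chance links. For large $x$, each is uniform over at least $cx$ members when it is made. Hence prescribed chance links with distinct sources $x_1,\dots,x_r$ are all present with probability at most $\prod_i C/x_i$.

Call a chance link $x\to y$ *short* if $|x-y|\le\log^2x$. First moments and Borel–Cantelli give three almost sure facts.

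- There are finitely many pairs of consecutive short links $x\to y\to z$, since $\sum_x\log^4x/x^2<\infty$.
- For large $t$, at most $\log^5t$ short links have their source in $[t]$. Their expected number is $O(\log^3t)$, and it suffices to consider dyadic $t$.
- For large $t$, every decreasing path of chance links in $[t]$ has length at most $\log^2t$. The expected number of such paths of length $r$ is at most $t(C\log t)^r/r!$.

Consider a simple path or cycle of chance links whose youngest vertex $z$ is large and is preceded by two links $x\to y\to z$. Agent $y$ was still searching at date $z$, so $y\to z$ is short. The link $x\to y$ is short for the same reason if $x<y$, and because $y<x\le z$ otherwise. This contradicts the first fact.

Consequently only finitely many members lie on cycles, every member has finitely many descendants, and the descendants of a late member $x$ lie in $[x+\log^2x]$. At a large date $t$, all members born before $t-3\log^2t$ are settled. All but finitely many increasing chance links are short, so simple paths of chance links in $[t]$ have length at most $\log^8t$.

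Let $\mathcal C$ be the set of descendants of the first $T$ members. It is finite and closed under following, and for some $T$ it contains all cycles. We fix $T$ and work on this event; a countable union over $T$ completes the proof. Define
$$
\varphi=1\text{ on }\mathcal C,\qquad\varphi(x)=e^{-1}\sum_{y\in N(x)}\varphi(y)\text{ for }x\notin\mathcal C,\qquad\psi=\log\varphi.
$$
Since $L>e$, we have $\psi\ge0$. A path outside $\mathcal C$ expands into a simple path of chance links, so $\psi(x)\le\log^9x$ for large $x$.

**Step 2: one search.** Suppose that the first followee $x$ of a member $u\notin\mathcal C$ is settled when it is met. Let $I$ indicate that $u$ follows someone in $\mathcal C$, and put $c_L=1-\sqrt{70/L}$. We claim that, given $x$ and its descendants,
$$
\mathbb E[\psi(u)-4I\log L]\le\psi(x)-c_L.\tag{1}
$$

Agent $x$ has $L$ followees, so $Z_j\ge L-j+1$. Thus $u$ has no further chance meetings. If $x\in\mathcal C$, then $I=1$ and $\psi(u)=\log L-1$, which gives (1).

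Assume $x\notin\mathcal C$, and put $\Phi_j=\sum_{y\in S_j\setminus\mathcal C}\varphi(y)\ge1$. Every agent in $K_j\setminus\mathcal C$ is a followee of $S_j\setminus\mathcal C$. Their total weight is therefore at most $e\Phi_j$, and the conditional mean of $\log(\Phi_{j+1}/\Phi_j)$ is at most $e/Z_j$. Since $\varphi(u)\le e^{-1}L^I\Phi_L$,
$$
\mathbb E\psi(u)\le\psi(x)-1+e\,\mathbb E\sum_{j=1}^{L-1}\frac1{Z_j}+\mathbb EI\,\log L.\tag{2}
$$

Order the descendants of $x$ so that those in $\mathcal C$ come first and every other agent comes after its followees. As long as $S_j$ avoids $\mathcal C$, each element of $S_j$ is preceded in $S_j\cup K_j$ by its $L$ followees. The first $L$ elements of $S_j\cup K_j$ thus lie in $K_j$.

Give the next followee the *score* $L+1-i$ if it is the $i$th of these elements, and $0$ otherwise. The conditional mean of the score is $L(L+1)/(2Z_j)$. A followee outside $\mathcal C$ enlarges $S_j\cup K_j$ by at least its score, because only $i-1$ present elements precede it.

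Put $y=\sqrt{L/2}$. Let $\tau$ be the first $j$ at which the total score is at least $yL$, or $S_j$ meets $\mathcal C$, or $j=L$. The total score at $\tau$ is at most $(y+1)L$. By optional stopping,
$$
\mathbb E\sum_{1\le j<\tau}\frac1{Z_j}\le\frac{2(y+1)}L.
$$
If $I=0$, then $Z_j\ge yL$ for $\tau\le j<L$, and the remaining terms sum to at most $1/y$. If $I=1$, they sum to at most $\sum_{i=2}^L1/i\le\log L$. Hence
$$
\mathbb E\sum_{j=1}^{L-1}\frac1{Z_j}\le\frac{2\sqrt2}{\sqrt L}+\frac2L+\mathbb EI\,\log L.
$$
Now (1) follows from (2), because $e(2\sqrt2+2/\sqrt{70})<\sqrt{70}$ and $1+e<4$.

**Step 3: averaging.** Renumber the members by order of birth. Put $\Psi_m=m^{-1}\sum_{i\le m}\psi(i)$ and $m'=\lfloor m-\sqrt m\rfloor$, and let $I_m$ be the indicator $I$ for member $m$.

Call $m$ *regular* if $m'\ge T$ and the following hold at its birth. The first $m'$ members are settled, their descendants outside $\mathcal C$ span no cycle, and $\psi\le\log^{10}m$ on their descendants. Regularity is determined by the past. By Step 1, all large $m$ are regular.

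At the birth of a regular $m$, simulate a search whose first followee is uniform in $[m']$. If the actual first followee falls in $[m']$, let the actual search equal the simulated one. This preserves the law of the process, because the descendants of settled agents never change.

Let $\xi_m$ be the simulated value of $\psi(m)-4I_m\log L$, and put $\xi_m=0$ if $m$ is not regular. Then $\xi_m=O(\log^{10}m)$. The martingale $\sum_m(\xi_m-\mathbb E[\xi_m\mid\text{past}])/m$ is bounded in $L^2$, so it converges. For regular $m$, (1) gives $\mathbb E[\xi_m\mid\text{past}]\le\Psi_{m'}-c_L$.

The probability that $m$ finishes within the time in Step 1 and has its first followee outside $[m']$ is $O(m^{-1/2})$. Also $|\Psi_{m-1}-\Psi_{m'}|=O(m^{-1/2}\log^{10}m)$. After division by $m$, both sources of error are almost surely summable. Therefore
$$
\Psi_N-\Psi_1=\sum_{m=2}^N\frac{\psi(m)-\Psi_{m-1}}m\le-c_L\log N+4\log L\sum_{m\le N}\frac{I_m}m+O(1).
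$$
Since $\Psi_N\ge0$, the density bound follows. If every agent in the finite set $\mathcal C$ had popularity $o(t)$, their followers would have natural density zero, and hence logarithmic density zero. ∎

## Appendix B: The size of the choice set

**Conventions for Appendices B–F.** We treat a slightly more general process, in order to cover Corollary 1. Each agent $u$ makes $L$ *picks*. If $K_j\neq\emptyset$, pick $j+1$ is uniform in $K_j$ with a probability that depends only on $u,j,\theta_u$. Otherwise it is a *chance pick*, uniform in $[u-1]\setminus S_j$. For $u>L^{7/4}$ we assume that this probability is $\gamma_{\theta_u}+O(L^{-1/4})$.

Agents $u\le2L^{7/4}$ are *founders*. Put $u^*=\min(u,L^2)$, $\bar\gamma=\max_k\gamma_k$, and
$$
g(z)=\sum_{d\ge0}\pi_dz^d=\sum_kp_k\frac{1-\gamma_k}{1-\gamma_kz}.
$$
Then $g(1)=1$ and $g'(1)=\Gamma$. The increasing function $zg'(z)-g(z)$ has one zero $z_*\in(0,1/\bar\gamma)$, and $z_*<1$ exactly when $\Gamma>1$. Fix
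$$
z_*<\rho_0<\rho<1/\bar\gamma,\qquad\bar\gamma\max(1,\rho)<\sigma<1,
$$
with $\rho<1$ if $\Gamma>1$. Put
$$
j_0=\lceil L^\beta\rceil,\qquad j_1=j_0^2,\qquad\varepsilon=L^{-\kappa},\qquad\ell=L^\alpha.
$$
We choose $\beta$ small, then $\kappa$ much smaller, then $\alpha$ much smaller still. These choices depend only on $(p_k,\gamma_k)$. The letters $c,C$ denote positive constants that do not depend on $L$ and may change from line to line.

Define the matrices
$$
P(u,v)=\frac{\mathbf 1\{u\text{ follows }v\}}L,\qquad U(u,v)=\frac{\mathbf 1\{v<u\}}{u-1}.
$$
Let $Q(u,v)$ be the conditional mean of $P(u,v)$ given the network before the birth of $u$. A set in the second argument denotes a sum over that set. Matrix inequalities are entrywise.

An event about the search of $u$ holds *with overwhelming probability* (w.o.p.) if, given the past and $\theta_u$, it fails with probability at most $e^{-c\ell^2}$. We use only $n^{O(1)}$ such events. By considering the first failure, we may assume when analyzing $u$ that all asserted properties hold for earlier agents.

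**Lemma 1.** Let $X_i\in[0,1]$ be adapted, with conditional means $\mu_i$. For $0<\eta\le1$ and $y>0$, with probability at least $1-2e^{-y}$,
$$
\Big|\sum_{i\le m}(X_i-\mu_i)\Big|\le\eta\sum_{i\le m}\mu_i+y/\eta\quad\text{for all }m.
$$

*Proof.* Apply the maximal inequality to the supermartingales $\exp(\pm\eta\sum X_i-(e^{\pm\eta}-1)\sum\mu_i)$, and use $e^{\pm\eta}-1\le\pm\eta+\eta^2$. ∎

**Lemma 2.** With high probability, the following hold up to date $n$.

(a) If $u$ is not a founder, every $S\subset[u/2,u)$ with $|S|\le L$ has $|N(S)|\ge c\min(|S|L,u)$. In the search of $u$, w.o.p. $Z_j\ge c\min(jL,u)$ for $\ell^2\le j\le L$.

(b) If $u$ is not a founder, w.o.p. $P(u,[s])\le C\sqrt{s/u^*}+L^{-1/2}$ for all $s$.

(c) Every set $S$ of at most $L$ non-founders born after $s$ has $|N(S)|\ge\big(1-C\sqrt{|S|L/s^*}\big)|S|L$.

*Proof.* For (a), pass to a subset so that $|S|\le u/(8L)$. Reveal the picks of its members in order. Each is, with conditional probability at least $c$, a chance pick that differs from all their earlier picks. A Chernoff bound gives failure probability $e^{-c|S|L}$, which survives a union bound over $u$ and $S$. The second assertion follows because, except with probability $e^{-cj}$, at least $cj$ elements of $S_j$ lie in $[u/2,u)$.

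Now let $X$ be a set determined before the search of a non-founder $x$. Count only picks made when $j\ge\ell^2$ and the bound on $Z_j$ in (a) holds. Such a pick lies in $X$ with probability at most
$$
\min\Big(1,\frac{C|X|L}{jx^*}\Big)\le C\sqrt{\frac{|X|L}{jx^*}}.
$$
These bounds sum to at most $CL\sqrt{|X|/x^*}$. By (a), only $O(\ell^2)$ picks are uncounted. Lemma 1 gives (b).

For (c), let $x$ run through $S$, and let $X$ be the set of followees of the earlier members of $S$. Apply Lemma 1 to all the counted picks together, with $\eta=1$ and $y=\ell^2|S|$. Take a union bound over $S$. The additive error $O(\ell^2|S|)$ is absorbed, since $\ell^2\le\sqrt L$. ∎

**Lemma 3.** For $\eta,\delta\in(0,1]$ there is $\delta_1>0$ such that, for $u>\delta L^2$, w.o.p. $Z_j\ge(1-\eta)jL$ for $j_0\le j\le\delta_1L$.

*Proof.* Fix $\rho_1>1$ and $\sigma_1,\sigma_2$ with $\bar\gamma\rho_1<\sigma_1<\sigma_2<1$. Let $\eta'>0$ be small, and put $s=\delta_2L^2$. Define $f=1$ on $[s]$ and $f=Pf/\rho_1$ elsewhere. Then $0\le f\le1$ and $Pf\le\rho_1f$. Also $f(x)=\mathbb E\rho_1^{-T}$, where $T$ is the hitting time of $[s]$ for the random walk $P$ started at $x$.

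By Lemma 2(b), a step of this walk divides $x^*$ by more than $R$ with probability at most $CR^{-1/2}+o(1)$. Hence $f(x)\le\rho_1^{-D}+CDR^{-1/2}+o(1)$ whenever $x^*>R^Ds$. Choosing $D$, then $R$, then $\delta_2$, we obtain $Uf(u)\le\eta'$.

Let $j\le\delta_1L$, $B_j=\sum_{x\in S_j}f(x)$ and $m=|S_j\setminus[s]|$. List the endpoints of the $jL$ links out of $S_j$. The average of $f$ on this list is at most $\rho_1B_j/j$. We obtain $K_j$ by deleting repetitions and elements of $S_j$.

Deleting entries in $[s]$ cannot raise the average, since $f$ is maximal there. Entries outside $[s]$ come only from $S_j\setminus[s]$. For small $\delta_1$, Lemma 2(c) shows that at most $\eta'mL+m$ of them are deleted, and that
$$
Z_j\ge(1-2\eta')mL.\tag{3}
$$
The average of $f$ on $K_j$ is therefore at most $(1+2\eta')\rho_1B_j/j$. By Lemma 1, w.o.p.
$$
B_j\le3\eta'j+\sigma_1\sum_{1\le i<j}B_i/i+\ell^2/\varepsilon\qquad(j\le\delta_1L).
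$$
Induction gives $B_j\le3\eta'j/(1-\sigma_1)+C\ell^2j^{\sigma_2}/\varepsilon$. This is at most $C\eta'j$ for $j\ge j_0$. Since $m\ge j-B_j$, the claim follows from (3). ∎

Fix $\delta\in(0,1]$, to be chosen in Appendix E. Call agents $u>\delta L^2$ *late*. From now on, constants may depend on $\delta$ unless we say otherwise.

Fix $\eta_0>0$ with $\bar\gamma\max(1,\rho)<(1-\eta_0)\sigma$, and take the corresponding $\delta_1$ from Lemma 3. Put $\zeta_j=(1-\eta_0)jL$ for $j\le\delta_1L$, and $\zeta_j=cjL$ for larger $j$. For a late agent, Lemmas 2 and 3 give w.o.p. $Z_j\ge\zeta_j$ for all $j\ge j_0$.

**Lemma 4.** Let $u$ be late. Let $F$ be a set function determined by the past, with $|F(S)-F(S')|\le|S\triangle S'|$. For $j\ge j_1$, w.o.p. $F(S_j)$ is within $\varepsilon^3j$ of its mean given the past and $\theta_u$.

*Proof.* Modify the search from step $j_0$ on. In a referral step, pick each element of $K(S)$ with probability $1/\max(|K(S)|,\zeta_j)$, and otherwise pick nobody. The modified and actual searches can be coupled to agree w.o.p.

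Couple two modified searches maximally at each step, and put $D=\max(|S\setminus S'|,|S'\setminus S|)$. Each of $K(S)\setminus K(S')$ and $K(S')\setminus K(S)$ has size at most $(L+1)D$. Referral picks thus differ with probability at most $(L+1)D/\zeta_j$. Chance picks differ with probability at most $CD/L^2$. The value of $D$ increases only when the picks differ, and then by at most one. It follows that
$$
\mathbb E[D_j\mid\text{states at step }i]\le C(j/i)^\sigma D_i\qquad(j_0\le i\le j).
$$

Changing $S_{j_0}$ therefore changes the conditional mean of $F(S_j)$ by at most $Cj(j_0/j)^{1-\sigma}=o(\varepsilon^3j)$. The later increments of its Doob martingale are at most $C(j/i)^\sigma$, and their squares sum to at most $Cj^{1+\sigma}$. Azuma's inequality bounds the failure probability by $2\exp(-c\varepsilon^6j^{1-\sigma})$. ∎

## Appendix C: A comparison matrix

For a late agent $u$ of type $k$, let $z_j$ be the conditional mean of $Z_j$. Lemma 4, with $F(S)=|K(S)|/(L+1)$, gives w.o.p.
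$$
Z_j=(1+O(\varepsilon^3))z_j\qquad(j\ge j_1).\tag{4}
$$
Put $r_j=\gamma_kL/z_j$, suppressing the dependence on $u$ and $k$. We have $(1-o(1))\zeta_j\le z_j\le jL$. Hence there is a constant $\Lambda$ such that, for $j_1\le i\le j$,
$$
\frac{\gamma_k}j\le r_j\le\frac\Lambda j,\qquad\prod_{i\le l<j}\big(1+(1+\varepsilon)\rho r_l\big)\le C(j/i)^\sigma.\tag{5}
$$

Define
$$
A_u(z)=\sum_da_d(u)z^d=(1+\sqrt\varepsilon)\sum_k\frac{p_k(1-\gamma_k)}L\sum_{i=j_1}^{L-1}\ \prod_{i<j<L}(1+r_jz).
$$
The coefficient $a_0=\pi_0+o(1)$ does not depend on $u$. Uniformly in $u$,
$$
a_d(u)\ge\pi_d-o(1)\ \text{ for each fixed }d,\qquad a_{d+1}(u)\le\Lambda a_d(u),\qquad A_u(\rho)\le C.\tag{6}
$$
The first bound uses $r_j\ge\gamma_k/j$ and $\int_0^1(\gamma_k\log(1/s))^d\,ds/d!=\gamma_k^d$. The third follows from (5). For the second, let $e_d(i)$ be the $d$th elementary symmetric function of $(r_j)_{i<j<L}$. Then $\sum_ie_{d+1}(i)=\sum_j(j-j_1)r_je_d(j)\le\Lambda\sum_je_d(j)$.

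On the late agents, define a strictly lower triangular matrix $G$, row by row, through
$$
G(u,\cdot)=\sum_da_d(u)\,(UG^d)(u,\cdot).\tag{7}
$$
The rest of this appendix is deterministic. It uses only the stated properties of the coefficients, which may otherwise vary arbitrarily with $u$.

**Lemma 5.** For all $d\ge1$, $G^d\le C\rho_0^dG$, where $C$ does not depend on $\delta$.

*Proof.* Let $\hat g(z)=1+(1-\eta)\sum_{d=1}^D(\pi_d/\pi_0)z^d$. For small $\eta$ and large $D$, the positive zero $z_0$ of $z\hat g'-\hat g$ is below $\rho_0$. By (6), for large $L$ we can write (7) as
$$
G=a_0U\hat g(G)+RG,
$$
where $R$ is nonnegative and strictly lower triangular. Hence $G=W\hat g(G)$ with $W=a_0(I-R)^{-1}U\ge0$. This equation has a unique strictly lower triangular solution. Therefore $G=T(W)$, where the power series $T$ solves $T=z\hat g(T)$.

Let $\Sigma_m$ be a sum of $m$ independent variables with generating function $\hat g(z_0z)/\hat g(z_0)$. They have mean one and take each value in $\{0,\dots,D\}$ with positive probability. Lagrange inversion gives
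$$
[z^m]T^d=\frac dm[z^{m-d}]\hat g^m=\frac dm\,\hat g(z_0)^mz_0^{d-m}\,\mathbb P(\Sigma_m=m-d).
$$
By the local central limit theorem, $\mathbb P(\Sigma_m=m-d)\le Cm^{-1/2}$ and $\mathbb P(\Sigma_m=m-1)\ge cm^{-1/2}$. Thus $[z^m]T^d\le Cdz_0^{d-1}[z^m]T$ for all $m$. Substituting $W\ge0$ proves the lemma. ∎

Since $a_0,a_1(u)\ge c$, every power series $F$ with nonnegative coefficients satisfies
$$
UF(G)\le CF(\rho_0)(U+UG)\le CF(\rho_0)G.\tag{8}
$$
The constants in (8) do not depend on $\delta$. Taking $F=A_u$ also gives $G\le C(U+UG)$.

The linearization of (7) is the positive nilpotent operator
$$
(\mathcal DY)(u,\cdot)=\sum_{d\ge1}a_d(u)\sum_{i+j=d-1}(UG^iYG^j)(u,\cdot).
$$
Put $\mathcal L=\sum_{m\ge0}\mathcal D^m$.

**Lemma 6.**

(a) If $v-1$ is late and $v<t$, then $G(t,v)\le G(t,v-1)\le(1+C/v)G(t,v)$.

(b) Let $\Omega=\operatorname{diag}(\omega_v)$, where $\omega_v>0$ is nonincreasing and $\omega_{2v}\ge\omega_v/2$. Then
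$$
\mathcal L(G\Omega)(t,v)\le C\Big(\omega_v+\sum_{v<w<t}\frac{\omega_w}w\Big)G(t,v).
$$

*Proof.* For $h\ge1$, (7) gives $G^h(u,\cdot)=\sum_da_d(u)(UG^{h-1+d})(u,\cdot)$. Iterating expresses $G(t,v)$ as a sum over *histories*. A history consists of agents $v=w_0<w_1<\dots<w_m=t$ and labels $d_1,\dots,d_m\ge0$. Its heights $h_i=\sum_{l\le i}(1-d_l)$ must satisfy $h_i\ge1$ for $i\ge1$, and $h_m=1$. Its weight is
$$
\prod_{i=1}^m\frac{a_{d_i}(w_i)}{w_i-1}.\tag{9}
$$

Fix a nonempty increasing sequence of agents. Let $V_h$ be the sum of the products of the coefficients $a_{d_i}$ over its labelings that start from height $h$, have positive height after every step, and end at height $1$. We claim that
$$
V_{h+1}\le4\Lambda(1+1/h)V_h\quad(h\ge1),\qquad V_1\le9\Lambda V_0.\tag{10}
$$
For a sequence of length one, $V_h=a_h$, and (6) applies. For a longer sequence, let $V'$ refer to the sequence without its first agent, and let $a_d$ be the coefficients of that agent. With $H=h+1\ge2$,
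$$
V_h=\sum_{l=1}^Ha_{H-l}V'_l,\qquad V_{h+1}=\sum_{l=1}^{H+1}a_{H+1-l}V'_l.
$$
Put $\lambda_1=1$, and $\lambda_l=2(H+1-l)/(lH)\in[0,1]$ for $2\le l\le H+1$. In the last sum, bound a fraction $\lambda_l$ of term $l$ using $a_{H+1-l}\le\Lambda a_{H-l}$. Bound the rest using the inductive estimate of $V'_l$ by $V'_{l-1}$. The resulting coefficient of $a_{H-l}V'_l$ is
$$
\Lambda\lambda_l+4\Lambda(1-\lambda_{l+1})\frac{l+1}l=\Lambda\lambda_l+4\Lambda\Big(1+\frac1H-\frac{H-l}{lH}\Big).
$$
For $l<H$ we have $\lambda_l\le4(H-l)/(lH)$, and $\lambda_H=2/H^2$. The coefficient is thus at most $4\Lambda(1+1/h)$. Finally, $V_1=a_1V_1'+a_0V_2'\le9\Lambda a_0V_1'=9\Lambda V_0$. This proves (10).

Deleting an agent $w<t$ with label $0$ from a history lowers by one the height from which the remainder starts. Fix the part before $w$ and the agents after $w$, and sum over the later labels. By (10),
$$
\text{weight of histories containing }w\text{ with label }0\ \le\ \frac Cw\times\text{weight of histories omitting }w.\tag{11}
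$$

Histories from $v-1$ that omit $v$ have total weight $G(t,v)$. In the other histories from $v-1$, agent $v$ comes first and has label $0$. So (11) gives (a).

The matrix $\mathcal L(\Omega U)$ is the derivative of $G$ at $s=0$ when each $a_0(w)$ is replaced by $a_0+s\omega_w$. By (9) and (11), it obeys the bound in (b); the term $w=t$ contributes at most $C\omega_vG(t,v)$. It remains to show that $\mathcal L(G\Omega)\le C\mathcal L(\Omega U)$.

If $u\le2v$, part (a) gives $G(u,v)\le CG(u,u-1)\le CU(u,v)$. If $u>2v$, summing over $v<w\le2v$ and using (a) gives $(G\Omega U)(u,v)\ge c\,\omega_vG(u,v)$. Thus $G\Omega\le C(\Omega U+G\Omega U)$. Since $a_1,a_2\ge c$,
$$
G\Omega U\le C(U+UG)\Omega U\le C\mathcal D(\Omega U).
$$
Apply $\mathcal L$, and use $\mathcal L\mathcal DY\le\mathcal LY$ for $Y\ge0$. ∎

## Appendix D: Comparison with the network

**Lemma 7.** Let $u$ be late. Let $f\ge0$ be determined by the past, vanish on founders, and satisfy $Pf\le\rho f$. Put $B_j=\sum_{x\in S_j}f(x)$ and $\bar f=Uf(u)$. Then, given the past and $\theta_u$,
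$$
\mathbb EB_{j_1}\le L^{(1-\sigma)/4}\bar f,\qquad\mathbb EB_j\le C\max(j,\sqrt L)\,\bar f.
$$

*Proof.* Let $m$ be the number of non-founders in $S_j$. By Lemma 2(c),
$$
Z_j\ge mL/2\qquad(j\le\sqrt L).\tag{12}
$$
For such $j$, the quantity $B_j+(m+1)\bar f$ has expected increase at most $C/(m+1)$ times its value. It changes only when $m$ increases, which has probability at least $c$. Hence $(B_j+(m+1)\bar f)/(m+1)^{C_1}$ is a supermartingale, for a constant $C_1$ that does not depend on $\delta$. Thus $\mathbb EB_{j_1}\le(j_1+1)^{C_1}\bar f$, and the first bound holds for small $\beta$.

For $j\ge j_1$, (4) gives $\mathbb EB_{j+1}\le(1+(1+\varepsilon)\rho r_j)\mathbb EB_j+3\bar f$. The exceptional event in (4) is absorbed because $\max f\le n\bar f$. By (5), $\mathbb EB_j\le C(j+L^{(1-\sigma)/4}j^\sigma)\bar f$, which gives the second bound. ∎

**Proposition 1.** There is an integer $M\ge1$ such that, with high probability, $Q\le G$ on the late agents and, for $ML^2<v<u\le n$,
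$$
Q(u,v)\ge\big(1-CL^2/v-o(1)\big)G(u,v)\ge\tfrac12G(u,v),\qquad G(u,v)\le C_0/v.
$$

*Proof.* The constants in this proof do not depend on $M$. By Lemma 1, with high probability, for all late $v$ and all $t\le n$,
$$
\Big|\sum_{w\le t}\big(P(w,v)-Q(w,v)\big)\Big|\le\varepsilon\sum_{w\le t}Q(w,v)+\varepsilon.\tag{13}
$$
Summation by parts shows that every nonnegative nonincreasing row vector $y$ on the late agents satisfies
$$
|yP-yQ|\le\varepsilon\,yQ+\varepsilon y.\tag{14}
$$

We argue by induction on $u$. The rows of $U$ are nonincreasing, and so are those of $G$ by Lemma 6(a). Put $G'=(1+\varepsilon)G+\varepsilon I$. For $y$ as in (14) and supported on agents before $u$, the inductive bound $Q\le G$ gives
$$
yP^d\le yG'^d.\tag{15}
$$
Given the past and $\theta_u=k$, let $q_j(v)=\mathbb P(v\in S_j)$. For late $v$, put $\phi_v=\sum_{d\ge0}\rho^{-d}P^d(\cdot,v)$. Lemma 7 applies to $\phi_v$, and $\phi_v(v)=1$.

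**Step 1: the upper bound.** Let $Y_j$ be the number of followers of $v$ in $S_j$. Then $\mathbb P(v\in K_j)\le\mathbb EY_j=L(q_jP)(v)$. By (4), for $j\ge j_1$,
$$
q_{j+1}\le q_j+(1+\varepsilon)\big[(1-\gamma_k)U(u,\cdot)+r_jq_jP\big].
$$
Here and below, exceptional probabilities are absorbed in the chance term, which is at least $c/n$.

Iterate this inequality. By (5) and Lemma 7, the initial vector $q_{j_1}$ contributes at most $CL^\sigma q_{j_1}\phi_v\le\varepsilon L\,U\phi_v(u)$ to $q_L(v)$. Divide by $L$, average over $k$, and use (15). We obtain $Q(u,\cdot)\le(UF(G))(u,\cdot)$, where, with $z'=(1+\varepsilon)z+\varepsilon$,
$$
F(z)=\frac{1+\varepsilon}{1+\sqrt\varepsilon}A_u\big((1+\varepsilon)z'\big)+\frac\varepsilon{1-z'/\rho}.
$$
The series $F-A_u/(1+\sqrt\varepsilon)$ has nonnegative coefficients. Its value at $\rho_0$ is $O(\varepsilon)$, since $A_u(\rho)\le C$. By (8), in row $u$,
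$$
Q\le G/(1+\sqrt\varepsilon)+C\varepsilon G\le G.
$$

**Step 2: repeated recommendations.** From now on $v>ML^2$. By (15), (8) and the inductive bound $G(w,v)\le C_0/v$ for $w<u$,
$$
U\phi_v(u)\le C/v.\tag{16}
$$
Put $\chi_v=L^2\sum_{d\ge2}\rho^{2-d}P^d(\cdot,v)$. Then $\chi_v(x)$ is at least the number of followees of $x$ who follow $v$. Also $P\chi_v\le\rho\chi_v$ and $U\chi_v(u)\le CL^2/v$. We add to the induction the hypothesis that $\chi_v(x)\le2\ell^2$ for $x<u$.

The conditional probability $\mu_j$ that pick $j+1$ is a follower of $v$ satisfies
$$
\mu_j\le\frac{CL}v+\frac1{Z_j}\sum_{x\in S_j}\chi_v(x),
$$
where the last term is omitted if $Z_j=0$. For $j\le\sqrt L$, that term is at most $4\ell^2/L$ by (12). For $j>\sqrt L$, Lemmas 4 and 7 give w.o.p.
$$
\sum_{x\in S_j}\chi_v(x)\le j\big(CL^2/v+2\ell^2\varepsilon^3\big),
$$
and $Z_j\ge cjL$. Thus w.o.p. $\sum_j\mu_j\le CL^2/v+\varepsilon$.

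Lemma 1 now gives $Y_L\le\ell^2+C$ w.o.p. Hence
$$
\chi_v(u)=Y_L+\frac1{\rho L}\sum_{x\in S_L}\chi_v(x)\le2\ell^2,
$$
which continues the added hypothesis.

We also have $\mathbb E(Y_j-1)_+=\mathbb E\sum_{i<j}\mathbf 1\{Y_i\ge1\}\mu_i$. Since $\mathbf 1\{Y_i\ge1\}\le Y_j$, it follows that
$$
\mathbb P(Y_j\ge1)\ge(1-CL^2/v-\varepsilon)\,\mathbb EY_j-e^{-c\ell^2}.\tag{17}
$$

**Step 3: the lower bound.** Put $\omega_v=C_2L^2/v+\varepsilon^{1/3}$, with $C_2$ large, and let $X=3\mathcal L(G\Omega)$. The rows of $X$ are nonincreasing, because the rows of $G\Omega$ are and $\mathcal D$ preserves this property. By Lemma 6(b), we can choose $M$ so that, for $v>ML^2$, we have $\omega_v\le1/2$ and
$$
X(u,v)\le C\big(L^2/v+\varepsilon^{1/3}\ell\big)G(u,v)\le\tfrac12G(u,v).\tag{18}
$$
Restrict all matrices to agents born after $ML^2$. This commutes with products, by triangularity. We show by induction that
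$$
G-Q\le X-2G\Omega.\tag{19}
$$

Put $\tilde P=P(I-\Omega)$. We have $\mathbb P(v\in K_j)\ge\mathbb P(Y_j\ge1)-q_j(v)$. By (4) and (17), for $j\ge j_1$,
$$
q_{j+1}\ge\Big(1-\frac C{jL}\Big)q_j+(1-\varepsilon)(1-\gamma_k)U(u,\cdot)+r_jq_j\tilde P.
$$
Iterating gives
$$
Q(u,\cdot)\ge(1-2\sqrt\varepsilon)\sum_da_d(u)(U\tilde P^d)(u,\cdot).\tag{20}
$$

For $y$ as in (15), inequality (14) and the earlier rows of (19) give
$$
y(G-\tilde P)\le y(G-Q+2G\Omega+2\varepsilon I)\le y(X+2\varepsilon I).
$$
The right side is nonnegative and nonincreasing, so (15) applies to it. Use the identity $UG^d-U\tilde P^d=\sum_{i+j=d-1}UG^i(G-\tilde P)\tilde P^j$. Then (20) gives, in row $u$,
$$
G-Q\le2\sqrt\varepsilon\,G+\sum_da_d(u)\sum_{i+j=d-1}UG^i(X+2\varepsilon I)G'^j.
$$
Since $X\le G$, the double sum exceeds $\mathcal DX$ by at most $UF(G)$, for a series $F$ with nonnegative coefficients and $F(\rho_0)=O(\varepsilon)$. By (8), in row $u$,
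$$
G-Q\le C\sqrt\varepsilon\,G+\mathcal DX=C\sqrt\varepsilon\,G+X-3G\Omega\le X-2G\Omega.
$$
This proves (19). With (18), it gives the lower bound on $Q$.

**Step 4: closing the induction.** If $u>2v$, then $\sum_{v<w\le2v}G(u,w)\le2\sum_wQ(u,w)\le2$. If $u\le2v$, then $G(u,u-1)=a_0/(u-1)\le2/v$. In both cases Lemma 6(a) gives $G(u,v)\le C_0/v$. The constant $C_0$ depends only on the constant in that lemma, so it can be fixed before $C_2$ and $M$. ∎

## Appendix E: Proofs of Theorem 2 and Corollary 1

**The case $\Gamma>1$.** Let $u>ML^2$, and let $f$ be the indicator of $[ML^2]$. On agents born after $ML^2$, the row sums of $G$ are at most $2$. By (15) and (8), $UP^D(1-f)(u)\le C\rho^D$, where $C$ depends on neither $\delta$ nor $M$. Since $\rho<1$, we can fix $D$, independently of $\delta$ and $M$, so that
$$
UP^Df(u)\ge1/2.
$$
Chance picks alone then make the expected average of $P^Df$ on $S_j$ at least $(1-\bar\gamma)/3$, for every $j\ge1$.

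Apply Lemma 3 with $1$ in place of $\delta$ and with a small $\eta$. Call the resulting constant $\delta'$. For $j_0\le j\le\delta'L$, w.o.p. at most $\eta jL$ entries are deleted in forming $K_j$. For any function $f'$ with values in $[0,1]$, the average of $f'$ on $K_j$ is then at least the average of $Pf'$ on $S_j$, minus $\eta$.

Suppose that the expected average of $P^{d+1}f$ on $S_j$ is at least $b$ for $J\le j\le\delta'L$, where $J\ge j_0$ and $\eta\le b/4$. Then the expected average of $P^df$ on $S_j$ is at least $b\min_k\gamma_k/4$ for $2J\le j\le\delta'L$. Apply this $D$ times. For each type of $u$, we obtain
$$
\mathbb E\,P(u,[ML^2])\ge2c_*,
$$
where $c_*>0$ depends on neither $\delta$ nor $M$. Lemma 4 gives $P(u,[ML^2])\ge c_*$ w.o.p. This is the first assertion.

By Lemma 2(b), we can now fix $\delta$ so small that $Q(u,[\delta L^2])\le c_*$. Then
$$
\sum_{\delta L^2<v\le ML^2}G(u,v)\ge c_*.
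$$
From here on, constants may depend on $M$. The rows of $G$ are nonincreasing, so the first late agent $v_0$ has $G(u,v_0)\ge c/L^2$. By Lemma 6(a) and Proposition 1,
$$
\frac c{L^2}\Big(\frac{L^2}i\Big)^C\le Q(u,i)\le\frac Ci\qquad(ML^2<i<u\le n).\tag{21}
$$
Sum over $i<u\le t$, multiply by $L$, and use (13). The additive error in (13) is negligible for $t\ge2i$, since $Q(u,i)\ge a_0/(2u)$ gives $\sum_{u\le t}Q(u,i)\ge c$. This proves part 1.

**The case $\Gamma\le1$.** Take $\delta=1$. The label sequences of length $m$ in (9) code plane trees with $m$ vertices, by listing the numbers of children in postorder. Hence the sum $\tau_m$ of $\prod_i\pi_{d_i}$ over these sequences is the probability that a Galton–Watson tree with offspring law $\pi$ has $m$ vertices. The offspring mean is $\Gamma\le1$, and $\pi_0>0$, so $\sum_m\tau_m=1$.

By (6) and (9), for each fixed $m_0$,
$$
G\ge\sum_{m\le m_0}(\tau_m-o(1))U^m.
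$$
The mass of $U^m(u,\cdot)$ on $(u/R,u)$ is at least $1-2mR^{-1/m}$. If $R\ge M$ and $u\ge R^2L^2$, Proposition 1 gives $Q\ge(1-C/R-o(1))G$ on that interval. Choosing $m_0$ and then $R$ large makes $Q(u,[u/R])\le\frac12\eta\min_kp_k$. The conditional mean of $P(u,[u/R])$ is then at most $\eta/2$ for each type. Lemma 4 proves part 2. ∎

**Proof of Corollary 1.** Condition on all types, consider only group $k$, and ignore meetings that yield no link. Referrals always yield a link. Suppose that the searcher was born at date $t$, is the $u$th agent of its group, and has $j$ followees. A chance meeting yields a link with probability $(u-1-j)/(t-1-j)$. The link is then uniform over the earlier group members not yet followed.

By Chernoff bounds, with high probability this ratio is $p_k+O(L^{-1/4})$ for all $u>L^{7/4}$ and $j\le L$. The group therefore follows the process of Appendix B, with a single type and opportunism
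$$
\tilde\gamma=\frac{\gamma_k}{\gamma_k+(1-\gamma_k)p_k}.
$$
Its referral index is $\tilde\gamma/(1-\tilde\gamma)=\Gamma_k$. ∎

## Appendix F: Proof of Theorem 3

Put $s=ML^2$ and $W=(s,2s]$.

**Diameter.** Through chance picks, each agent in $W$ follows a given $v\le s$ with conditional probability at least $c/L$. By Lemma 1, with high probability every $v\le s$ has at least $cL$ followers in $W$. By Lemma 2(a), these followers together follow at least $cL^2$ agents. W.o.p., agent $2s+1$ picks one of those agents.

Every agent in $[s]$ is therefore within distance $3$ of agent $2s+1$. Every other agent follows someone in $[s]$, by Theorem 2. The diameter is thus at most $8$, and the total betweenness is at most $7t^2$.

**Common followers.** Let $v,v'\in W$ be distinct, and let $u>2s$. By Lemma 7 and (16), $q_j(v)\le C\max(j,\sqrt L)/L^2$.

Suppose that $v\in S_j$. If $j\le\sqrt L$, the next pick is $v'$ with probability at most $C/L$, by (12). If $j>\sqrt L$, this probability is w.o.p. at most $C/(jL)$. Summing over $j$ and over the two possible orders, $u$ follows both $v$ and $v'$ with probability at most $C/L^2$.

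By Lemma 1, with high probability every such pair has at most $Ct/L^2$ common followers in $(2s,t]$, for all $L^3\le t\le n$. By (13) and (21), each $v\in W$ has between $ct/L$ and $Ct/L$ followers there.

**Betweenness.** For distinct $u,u'\in(2s,t]$, let $J(u,u')$ be the number of their common followees in $W$. The preceding bounds give $\sum J\ge ct^2$ and $\sum J^2\le Ct^2$. By Cauchy–Schwarz, at least $ct^2$ pairs have $J\ge1$. Only $O(Lt)=o(t^2)$ pairs are adjacent.

By (13) and (21), an agent $v>2s$ has at most $CLt/v$ neighbors. The number of common neighbors outside $[2s]$, summed over all pairs, is therefore at most
$$
\sum_{v>2s}(CLt/v)^2\le Ct^2.
$$
By Markov's inequality, there is a constant $C'$ such that at least $ct^2$ pairs are at distance two, have a common neighbor in $[2s]$, and have at most $C'$ common neighbors outside it. For each such pair, at least a fraction $1/(1+C')$ of the shortest paths pass through $[2s]$. The agents in $[2s]$ thus have total betweenness at least $ct^2$, out of at most $7t^2$. ∎
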